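\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}
\newcommand{\R}{\mathbb R}
\newcommand{\mug}{\mu_g}
\newcommand{\mugc}{\mu_g^{\mathrm c}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{Vanishing Events and Lie Brackets:\\ A Sharp Small-Cost Chow--Rashevskii Theorem\\ for Stieltjes Systems}
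\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which Lie brackets a nonlinear Stieltjes control system can use when its trajectories must have small super-$g$-H\"older seminorm of exponent $\alpha>1$. We consider smooth driftless systems with independent input fields, on clocks with infinitely many atoms of weights $m_1\ge m_2\ge\cdots$. Let $r\ge2$ be the largest integer for which $j^{r-1}m_j^{\alpha(r-2)}$ is unbounded. For an open dense set of systems, the directions reachable at vanishing cost are exactly the span of the brackets of length at most $r$ plus an explicit cone created by the jump law. For every system, small-cost local controllability holds robustly if and only if this sum is the whole space. This gives a necessary and sufficient condition on the clock for the small-cost Chow--Rashevskii theorem in each step. For generic systems with at least two inputs and fewer inputs than states, we obtain matching bounds for the radius of the largest reachable ball. The results have counterparts for $L^p$ control costs, $1<p\le\infty$. Under a rank condition, and on clocks without adjacent atoms, the cone and radius formulas also apply to transfers between equilibria of systems with drift. An example shows that, for exceptional systems, the weights alone do not decide controllability.
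\end{abstract}

\section{Introduction}\label{sec:intro}

In ordinary time, a driftless control system can move along every iterated Lie bracket of its input fields. If these brackets span the state space, all nearby points are reached with small controls. This is the local form of the Chow--Rashevskii theorem \cite{Chow,Bellaiche}. Suppose instead that time is measured by a Stieltjes clock $g$, and that the state can move only at the atoms of the clock, by amounts that shrink with their weights. We want to know which brackets remain usable.

The question comes from the work of Fern\'andez \cite{Fernandez}, who used the super-$g$-H\"older seminorm
\[
 [x]_{\alpha,g}=\sup_\tau\frac{|x(\tau+)-x(\tau)|}{m_\tau^\alpha},\qquad\alpha>1,
\]
as a reachability cost. Here $m_\tau$ is the weight of the event at time $\tau$. For linear systems with finitely many events, he proved that an event of vanishing weight leaves a constraint: the drift at that moment must lie in the input range. The resulting bounded-cost subspace depends neither on $\alpha$ nor on the other weights. In a nonlinear system, vanishing events have a second role. In general they are the only events that can carry a long bracket cheaply, and whether they do so depends on $\alpha$ and on their rate of decay.

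A rough count shows why. Consider
\begin{equation}\label{eq:system}
 x'_g=F(x)u=\sum_{i=1}^ku_if_i(x),\qquad x(a)=0\in\R^n,
\end{equation}
with smooth, linearly independent fields $f_i$, and write $f_v=F(\cdot)v$. At an event, the state moves along the straight segment from $x$ to $x+f_\delta(x)$, where $\delta=m_\tau u(\tau)$. Near the origin this misses the flow of $f_\delta$ by approximately
\begin{equation}\label{eq:q}
 q(\delta):=-\tfrac12Df_\delta(0)f_\delta(0).
\end{equation}
The error is even in $\delta$, so reversing a step does not cancel it. A maneuver of length $\ell$ gains $\ell^r$ along a bracket of length $r$. Executed in $N$ equal steps, it accumulates an error of order $\ell^2/N$. The bracket dominates only if $N\gtrsim\ell^{2-r}$. For $r\ge3$, a smaller maneuver therefore needs more events, and it must draw on ever lighter ones.

Our main theorem makes this count exact. Suppose that $g$ has infinitely many atoms, list their weights as $m_1\ge m_2\ge\cdots$, and let
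\begin{equation}\label{eq:depth}
 r(g,\alpha):=\max\Bigl\{r\ge2:\ \sup_jj^{\,r-1}m_j^{\alpha(r-2)}=\infty\Bigr\}.
\end{equation}
Let $\cD_r$ be the span at the origin of the brackets of length at most $r$, and let $\cB$ be the cone of directions in which the state can be displaced at vanishing cost. For an open dense set of systems,
\begin{equation}\label{eq:main}
 \cB=\cD_{r(g,\alpha)}+\operatorname{cone}\{q(v):v\in\R^k\}.
\end{equation}
For every system \eqref{eq:system}, the right-hand side equals $\R^n$ if and only if the system and all its small perturbations are locally controllable at arbitrarily small cost (Theorem~\ref{thm:main}). The integer $r(g,\alpha)$ ignores the positions of the events and any finite number of their weights.

In particular, for $s\ge3$, the small-cost Chow--Rashevskii theorem holds for all systems with $\cD_s=\R^n$ exactly when $(m_j)$ does \emph{not} belong to weak $\ell^{\alpha(s-2)/(s-1)}$. If $m_j\asymp j^{-1/\beta}$, as for a $\beta$-stable subordinator, the condition reads
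\[
 \alpha<\beta\,\frac{s-1}{s-2}.
\]
We also determine, up to constants, the radius of the largest ball reachable with a small budget, for generic systems with $2\le k<n$ (Theorem~\ref{thm:radius}). The same arguments give the sharp condition for controls that are small in $L^p(\mug)$, $1<p\le\infty$ (Theorem~\ref{thm:Lp}). Finally, we treat systems with drift on clocks without adjacent atoms. There the compatibility condition of \cite{Fernandez} confines a transfer between equilibria to the equilibrium set, and under a rank condition the motion inside that set obeys the driftless theory (Theorem~\ref{thm:drift}).

Several ingredients are borrowed. The atomic description of super-$g$-H\"older functions is due to \.Ilter, Duru and Koca \cite{IDK}. Replacing jumps by flows is the device of Marcus \cite{Marcus} and of graph completions \cite{BR}. Commutators of flows and privileged coordinates are standard \cite{Bellaiche,Jean}. Playing a definite quadratic term against a remainder through an interpolation inequality follows the theory of quadratic obstructions in ordinary time, where the norm imposed on the control is known to matter; see \cite{BM}, and \cite{Sussmann} for the related weighting of brackets. Earlier controllability results for nonlinear Stieltjes systems perturb a controllable linear system \cite{SWF}. For discrete-time systems there are Lie-algebraic and second-order criteria \cite{JS,BJ}, which do not involve a clock with vanishing weights. To our knowledge, the link between bracket length and the decay of event weights, the formula \eqref{eq:main} and the radius estimates are new.

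Section~\ref{sec:framework} defines the invariants of the clock and of the system. Section~\ref{sec:flow} compares jumps with flows. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:cost} gives its quantitative form. Section~\ref{sec:drift} adds drift, Section~\ref{sec:bench} works out two examples, and Section~\ref{sec:discussion} states what remains open.

\section{Stieltjes framework and the two invariants}\label{sec:framework}

\subsection{The clock and its depth}

Let $g:[a,b]\to\R$ be nondecreasing and left-continuous, with $g(a)=0$. Its measure on $[a,b)$ is defined by $\mug([s,t))=g(t)-g(s)$, and $\mugc$ is the nonatomic part. An atom $\tau$ has weight $m_\tau=g(\tau+)-g(\tau)$. We number the atoms $\tau_1,\tau_2,\dots$ by nonincreasing weight $m_1\ge m_2\ge\cdots$, and complete a finite list of weights by zeros. This numbering need not be chronological.

As in \cite{FP}, the equation $x'_g=v$ means $x(t)=x(a)+\int_{[a,t)}v\,d\mug$. Fix $\alpha>1$, and let $[x]_{\alpha,g}$ be the least $L$ such that $|x(t)-x(s)|\le L|g(t)-g(s)|^\alpha$ for all $s,t$. Write $\Delta x(\tau)=x(\tau+)-x(\tau)$.

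\begin{theorem}[Atomic representation, {\cite[Theorem~3.3]{IDK}}]\label{thm:IDK}
One has $[x]_{\alpha,g}<\infty$ if and only if $x(t)=x(a)+\sum_{\tau<t}\Delta x(\tau)$, the sum being over atoms, and $\sup_\tau|\Delta x(\tau)|/m_\tau^\alpha<\infty$. This supremum then equals $[x]_{\alpha,g}$.
\end{theorem}

We call the integer \eqref{eq:depth} the \emph{depth} of the clock. The value $r=2$ is always admitted in \eqref{eq:depth}. For quantitative statements we use the tail
\[
 T(N):=\sum_{j>N}m_j^\alpha\qquad(N\ge0)
\]
and, for $r\ge3$ and $L>0$,
\begin{equation}\label{eq:rho}
 N_r(L):=\min\bigl\{N\ge1:LN^{1/(r-2)}T(N)\ge1\bigr\},\qquad
 \rho_r(L):=N_r(L)^{-r/(r-2)}.
\end{equation}
If no such $N$ exists, then $N_r(L)=\infty$ and $\rho_r(L)=0$. The function $\rho_r$ is nondecreasing.

\begin{lemma}[Depth and tails]\label{lem:depth}
If $3\le r\le r(g,\alpha)$, then $\rho_r(L)>0$ for every $L>0$. If $r>r(g,\alpha)$, then $\rho_r(L)=0$ for all small $L$. Every clock satisfies
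\begin{equation}\label{eq:maxdepth}
 r(g,\alpha)<2+\frac1{\alpha-1}.
\end{equation}
If $m_j\asymp j^{-1/\beta}$ with $0<\beta<1$, then $r(g,\alpha)=\lceil\alpha/(\alpha-\beta)\rceil$.
\end{lemma}

\begin{proof}
For $\theta>0$ and a nonincreasing summable sequence $b_j\ge0$,
\begin{equation}\label{eq:weak}
 \sup_NN^\theta\sum_{j>N}b_j<\infty\quad\Longleftrightarrow\quad\sup_jj^{1+\theta}b_j<\infty.
\end{equation}
One direction follows from $Nb_{2N}\le\sum_{j>N}b_j$, and the other from the integral test. Take $b_j=m_j^\alpha$ and $\theta=1/(r-2)$. Since $\theta$ decreases with $r$, the sequence $N^\theta T(N)$ is unbounded exactly when $r\le r(g,\alpha)$. This gives the first two claims. Since $m_j\le g(b)/j$, unboundedness in \eqref{eq:depth} requires $r-1>\alpha(r-2)$, which is \eqref{eq:maxdepth}. For power weights, unboundedness means $r-1>\alpha(r-2)/\beta$, that is, $r-1<\alpha/(\alpha-\beta)$.
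\end{proof}

\subsection{Controlled dynamics and the regularity cost}

In \eqref{eq:system}, the matrix $F(x)$ is smooth and injective on a closed ball about the origin, and trajectories take values in that ball. Controls are Borel functions in $L^1(\mug)$; all those we construct are bounded. Set
\[
 \cR(L):=\{x(b):[x]_{\alpha,g}\le L\},\qquad\Lambda(y):=\inf\{L:y\in\cR(L)\}.
\]
A trajectory of cost at most $L$ satisfies $|x(t)|\le LT(0)$, so the small-cost problem is local.

\begin{definition}[Small-cost reachability]
The system is \emph{small-cost controllable} if $\Lambda(y)\to0$ as $y\to0$. Equivalently, every $\cR(L)$ with $L>0$ is a neighborhood of $0$. The \emph{small-cost cone} is
\[
 \cB:=\{d\in\R^n:\ \Lambda(t_id_i)\to0\text{ for some }t_i\downarrow0\text{ and }d_i\to d\}.
\]
\end{definition}

\subsection{Full and obstructed levels}

With $q$ as in \eqref{eq:q}, define the convex cone
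\[
 \cC_r:=\cD_r+\{q(v_1)+\dots+q(v_j):j\ge1,\ v_i\in\R^k\},\qquad r\ge2.
\]
Both $\cD_r$ and $q$ are determined by the $(r-1)$-jet of $F$ at $0$. Openness and density refer to such jets, with $F(0)$ injective.

\begin{definition}
Level $r$ is \emph{full} if $\cC_r=\R^n$. It is \emph{obstructed} by a vector $\lambda$ if $\lambda\perp\cD_r$ and $\lambda\cdot q(v)>0$ for every $v\ne0$.
\end{definition}

\begin{lemma}[The generic alternative]\label{lem:generic}
Let $r\ge2$.
\begin{enumerate}
\item If level $r$ is obstructed, then $\cC_r$ is the intersection of the half-spaces $\{\lambda\cdot d\ge0\}$ over all obstructing $\lambda$.
\item Fullness is an open condition. A system for which level $r$ is not full is a limit of systems for which it is obstructed.
\item Level $r$ is full or obstructed on an open dense set of $(r-1)$-jets.
\item If level $r$ is full, then $n<\dim\cD_r+k(k+1)/2$.
\end{enumerate}
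\end{lemma}

\begin{proof}
(i) Let $\lambda_0$ be obstructing. Modulo $\cD_r$, the cone is generated by the convex hull of $\{q(v):|v|=1\}$. This set is compact and $\lambda_0$ is positive on it, so $\cC_r$ is closed. If $d\notin\cC_r$, choose $\lambda_1$ nonnegative on $\cC_r$ with $\lambda_1\cdot d<0$. For small $t>0$, the vector $\lambda_1+t\lambda_0$ is obstructing and negative on $d$.

(ii) If the level is full, finitely many signed brackets and vectors $q(v)$ span $\R^n$ positively. This persists under perturbation. If it is not full, some unit vector $\lambda$ is nonnegative on $\cC_r$. Push the fields forward by the local diffeomorphism $x\mapsto x-t|x|^2\lambda$. Its differential at $0$ is the identity, so $\cD_r$ is unchanged. By the chain rule, $q(v)$ becomes $q(v)+t|F(0)v|^2\lambda$. Thus $\lambda$ is obstructing for every $t>0$.

(iii) Brackets at $0$ are polynomials in the jet. Hence $\dim\cD_r$ is maximal on an open dense set, on which $\cD_r$ varies continuously. There both conditions are open, and their union is dense by (ii).

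(iv) The linear map $\lambda\mapsto\lambda\cdot q$ sends no nonzero vector of $\cD_r^\perp$ to a positive semidefinite form on $\R^k$. It is therefore injective and not surjective.
\end{proof}

\section{What the jump law adds to the flow}\label{sec:flow}

For use in Section~\ref{sec:drift}, we allow a higher-order term in the jump law. From now until Theorem~\ref{thm:radius}, trajectories may be solutions of
\begin{equation}\label{eq:path}
 x(t)=\int_{[a,t)}F(x)u\,d\mug+\sum_{\tau<t}H(x(\tau),\delta_\tau),\qquad\delta_\tau:=m_\tau u(\tau).
\end{equation}
Here $H$ is a fixed smooth map with $H(0,\delta)=0$ and $H(x,\delta)=O(|\delta|^2)$. System \eqref{eq:system} is the case $H=0$. We restrict $x$ and $\delta$ to fixed small balls, on which
\[
 |H(x,\delta)-H(\tilde x,\delta)|\le C|x-\tilde x||\delta|^2,\qquad
 c|\delta|\le|F(x)\delta+H(x,\delta)|\le C|\delta|.
\]
Constants denoted by $c$, $C$ or $O(\cdot)$ are independent of the clock and of $\alpha$. By Theorem~\ref{thm:IDK}, a trajectory of finite cost has $u=0$ $\mugc$-almost everywhere, and for every control with this property
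\begin{equation}\label{eq:cost}
 c\sup_\tau\frac{|\delta_\tau|}{m_\tau^\alpha}\le[x]_{\alpha,g}\le C\sup_\tau\frac{|\delta_\tau|}{m_\tau^\alpha}.
\end{equation}

The \emph{length} and the \emph{quadratic variation} of a control are
\[
 \ell:=\int|u|\,d\mug,\qquad V:=\sum_\tau|\delta_\tau|^2\le\ell^2.
\]
For $0\le\sigma<g(b)$, let $t(\sigma):=\max\{t:g(t)\le\sigma\}$. Since $t(\sigma)<t$ exactly when $\sigma<g(t)$, this map carries Lebesgue measure on $[0,g(t))$ to $\mug$ on $[a,t)$. Define
\[
 \dot\gamma(\sigma)=F(\gamma(\sigma))\,u(t(\sigma)),\quad\gamma(0)=0,\qquad z(t):=\gamma(g(t)).
\]
Then $\gamma$ is a trajectory in ordinary time whose control has $L^1$ norm $\ell$. It replaces the jump at $\tau$ by the time-one flow $\exp(f_{\delta_\tau})$.

\begin{lemma}[Quadratic defect]\label{lem:defect}
If $\ell$ is sufficiently small, \eqref{eq:path} has a unique solution. It depends continuously on $u\in L^1(\mug)$, satisfies $\|x\|_\infty\le C\ell$, and
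\begin{equation}\label{eq:defect}
 x(b)=z(b)+\sum_\tau q(\delta_\tau)+O(\ell V).
\end{equation}
\end{lemma}

\begin{proof}
On Borel functions with values in the fixed ball, the right-hand side of \eqref{eq:path} is bounded by $C\ell$. It is $C\ell$-Lipschitz in $x$ for the supremum norm, and Lipschitz in $u\in L^1$. The contraction principle gives the first assertions. Also $\|z\|_\infty\le C\ell$.

If $t(\sigma)$ is not an atom, then $g(t(\sigma))=\sigma$ and $\gamma(\sigma)=z(t(\sigma))$. Each atom $\tau$ corresponds to an interval of length $m_\tau$ on which the control of $\gamma$ equals $u(\tau)$. Consequently,
\[
 z(t)=\int_{[a,t)}F(z)u\,d\mug+\sum_{\tau<t}\bigl(\exp(f_{\delta_\tau})(z(\tau))-z(\tau)-F(z(\tau))\delta_\tau\bigr).
\]
By Taylor's formula, each summand is $-q(\delta_\tau)+O(\ell|\delta_\tau|^2)$. Moreover $H(x(\tau),\delta_\tau)=O(\ell|\delta_\tau|^2)$. Subtracting from \eqref{eq:path} gives
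\[
 x(t)-z(t)=\int_{[a,t)}(F(x)-F(z))u\,d\mug+\sum_{\tau<t}q(\delta_\tau)+O(\ell V).
\]
Thus $\|x-z\|_\infty\le C\ell\|x-z\|_\infty+CV$, and so $\|x-z\|_\infty\le CV$ for small $\ell$. The integral is then $O(\ell V)$, which proves \eqref{eq:defect}.
\end{proof}

We control $z(b)$ with two classical facts; see \cite{Bellaiche,Jean}.

\emph{Commutators.} If $Y$ or $-Y$ is a bracket of length $j$, there is a composition $P_Y(t)$ of a fixed finite sequence of flows $\exp(\pm tf_i)$ such that, uniformly near $0$,
\begin{equation}\label{eq:comm}
 P_Y(t)(x)=x+t^jY(x)+O(t^{j+1})\qquad(t\downarrow0).
\end{equation}

\emph{Privileged coordinates.} Suppose that the brackets of a finite family of smooth fields, not necessarily independent, span $\R^n$ at $0$. Then there are smooth coordinates $\zeta_i$ centered at $0$, and positive integers $w_i$, with two properties. For each $r$, the differentials $d\zeta_i(0)$ with $w_i>r$ span the annihilator of $\cD_r$. At the end of every ordinary trajectory of small length $\ell$ from $0$, one has $|\zeta_i|\le C\ell^{w_i}$.

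\begin{lemma}[A function that flows change slowly]\label{lem:phi}
If $\lambda\perp\cD_r$, there is a smooth function $\varphi$ near $0$, with $\varphi(0)=0$ and $\nabla\varphi(0)=\lambda$, such that $|\varphi(z(b))|\le C\ell^{r+1}$ for small $\ell$.
\end{lemma}

\begin{proof}
Choose a linear function $\pi$ with $\pi(f_1(0))=1$, and add the fields $\pi^r\partial_i$, $1\le i\le n$, to the family. A bracket of length at most $r$ containing a new field vanishes at $0$, so $\cD_r$ is unchanged. Since $\operatorname{ad}_{f_1}^r(\pi^r\partial_i)(0)=r!\,e_i$, the brackets of the enlarged family span $\R^n$. Take for $\varphi$ the appropriate linear combination of its privileged coordinates of weight greater than $r$. The bound follows because $\gamma$ is also a trajectory of the enlarged family.
\end{proof}

\section{Vanishing events: exact small-cost reachability}\label{sec:main}

\subsection{Why heavy events cannot carry long brackets}

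At an obstructed level, all terms $q(\delta_\tau)$ push to the same side. To move to the other side, a trajectory needs a quadratic variation much smaller than $\ell^2$. A fixed fraction of its length must then be carried by light events.

\begin{proposition}[Obstruction]\label{prop:obstruction}
Let $s\ge3$, and let level $s-1$ be obstructed by $\lambda$. Let $\varphi$ be given by Lemma~\ref{lem:phi} with $r=s-1$. For every clock and every $L$ with $LT(0)\le c$,
\[
 \varphi\ge-C\rho_s(CL)\qquad\text{on }\cR(L).
\]
\end{proposition}

\begin{proof}
Consider a trajectory of cost at most $L$. Apply Cauchy--Schwarz to the $N$ heaviest atoms and \eqref{eq:cost} to the others:
\begin{equation}\label{eq:interp}
 \ell\le\sqrt{NV}+CLT(N)\qquad(N\ge0).
\end{equation}
In particular, $\ell\le CLT(0)$ is small. On the segment from $z(b)$ to $x(b)$ one has $\nabla\varphi=\lambda+O(\ell)$. Lemmas~\ref{lem:defect} and~\ref{lem:phi} therefore give
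\begin{equation}\label{eq:coercive}
 \varphi(x(b))=\varphi(z(b))+\sum_\tau\lambda\cdot q(\delta_\tau)+O(\ell V)\ge cV-C\ell^s.
\end{equation}
We may assume that $\varphi(x(b))<0$. Then $\ell>0$ and $V\le C_1\ell^s$. Put $N=\lfloor\ell^{2-s}/(4C_1)\rfloor$ and $\theta=1/(s-2)$. Since $\ell$ is small, $N\ge1$ and
\[
 (8C_1N)^{-\theta}\le\ell\le(4C_1N)^{-\theta},\qquad\sqrt{NV}\le\ell/2.
\]
Now \eqref{eq:interp} yields $\ell\le2CLT(N)$, hence $C_2LN^\theta T(N)\ge1$. Thus $N\ge N_s(C_2L)$ and $\ell^s\le C\rho_s(C_2L)$. Insert this in \eqref{eq:coercive}.
\end{proof}

\subsection{Spreading a bracket over the light events}

Call a vector a \emph{generator of level $r$} if it is $q(v)$ for some $v$, or $\pm Y(0)$ for a bracket $Y$ of length at most $r$. The cone $\cC_r$ consists of the nonnegative combinations of generators.

\begin{proposition}[Construction]\label{prop:construction}
Suppose that $g$ has infinitely many atoms. Let $r\ge2$, let $d_1,\dots,d_P$ be generators of level $r$, and let $0<\eta<1$. Let $L>0$ be sufficiently small in terms of these data, the system and $\alpha$. If $r\ge3$, assume that $N_r(L)<\infty$. Then there are $\eps\in(0,\eta]$ and trajectories $x^\xi$, $\xi\in[0,1]^P$, with $x^\xi(b)$ continuous in $\xi$, such that
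\begin{equation}\label{eq:construction}
 [x^\xi]_{\alpha,g}\le C_\eta L,\qquad\Bigl|\eps^{-r}x^\xi(b)-\sum_i\xi_id_i\Bigr|\le C_0\eta.
\end{equation}
If $r\ge3$, then $\eps^r\ge\rho_r(L)$. The constant $C_0$ depends only on the system, $r$ and the generators, and $C_\eta$ depends in addition on $\eta$.
\end{proposition}

The two kinds of generator use different events. A vector $q(v)$ is produced by a step and its reverse at two heavy atoms. A bracket is produced by a commutator divided into steps so small that their defect is negligible.

\begin{proof}
\emph{The maneuver in ordinary time.} Let $0<\eps\le1$. For each generator $d_i=Y(0)$, with $Y$ a signed bracket of length $j$, take $P_Y(t)$ with $t=(\eps^r\xi_i)^{1/j}\le\eps$. Their composition has the form
\[
 \Phi=\exp(f_{v_J})\circ\dots\circ\exp(f_{v_1}),\qquad|v_i|\le\eps,
\]
where $J\ge1$ is fixed and the $v_i$ depend continuously on $\xi$. If there is no such generator, take $J=1$ and $v_1=0$. Let $w$ be the sum of $\xi_id_i$ over these generators. By \eqref{eq:comm},
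\begin{equation}\label{eq:Phi}
 \Phi(x)=x+\eps^rw+O(\eps^{r+1})\qquad\text{for }x=O(\eps).
\end{equation}

\emph{The room available on the clock.} Let $K$ be twice the number of remaining generators, and reserve the atoms $\tau_1,\dots,\tau_K$. Put $\Gamma=2J(K+1)$ and $h=\eta\eps^{r-1}$. We choose $\eps$ and a function $\omega\ge0$, vanishing at the reserved atoms, such that the finite measure $\nu=\omega\mug$ satisfies
\begin{equation}\label{eq:nu}
 \nu(\{t\})\le h\quad\text{for all }t,\qquad\nu([a,b))\ge\Gamma\eps.
\end{equation}

If $r=2$, fix an integer $N\ge\max\{2K,2\Gamma/\eta\}$ and set $\eps=Lm_N^\alpha$. Give mass $h$ to each $\tau_j$ with $K<j\le N$. Then \eqref{eq:nu} holds.

If $r\ge3$, set $N=N_r(L)$ and $\eps=(2\Gamma/(\eta N))^{1/(r-2)}$. Then $Nh=2\Gamma\eps$ and $\eps^r\ge\rho_r(L)$. By \eqref{eq:rho},
\begin{equation}\label{eq:eps}
 \eps\le C_\eta LT(N)\le C_\eta LT(0).
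\end{equation}
For small $L$, therefore, $\eps$ is small and $N\ge2K$. Let $\nu$ consist of the masses
\begin{equation}\label{eq:capacity}
 \nu(\{\tau_j\})=\min\Bigl\{h,\ \frac{\Gamma\eps\,m_j^\alpha}{T(N)}\Bigr\},\qquad j>K.
\end{equation}
If the minimum is $h$ for $j=N$, it is $h$ for all $K<j\le N$, and $(N-K)h\ge\Gamma\eps$. Otherwise it is the second entry for all $j>N$, and these entries sum to $\Gamma\eps$. Again \eqref{eq:nu} holds.

\emph{The control.} The reserved atoms divide $[a,b)$ into at most $K+1$ intervals. One of them has $\nu$-mass at least $2J\eps$. The atoms of $\nu$ have mass at most $h\le\eps$, so cutting from left to right gives consecutive subintervals $I_1,\dots,I_J$ with $\eps\le\nu(I_i)\le2\eps$. Put
\[
 u=\frac{\omega}{\nu(I_i)}\,v_i\qquad\text{on }I_i.
\]
Then $|u|\le\omega$ there, and $I_i$ acts on $z$ by the flow $\exp(f_{v_i})$. These intervals contribute at most $J\eps$ to $\ell$ and at most $J\eps h=J\eta\eps^r$ to $V$.

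List the reserved atoms chronologically and group them into consecutive pairs, one for each generator $d_i=q(v)$. On that pair use the two opposite steps $\delta=\pm(\eps^r\xi_i/2)^{1/2}v$. Their defects add up to $\eps^r\xi_id_i$. Put $u=0$ elsewhere. The control is continuous in $\xi$ as an element of $L^1$, and it satisfies $\ell\le C\eps$ and $V\le C\eps^r$.

\emph{The endpoint.} In the computation of $z(b)$, the two flows of each pair cancel, unless the intervals $I_i$ lie between them. This happens for at most one pair. Hence
\[
 z(b)=\exp(-f_\delta)\circ\Phi\circ\exp(f_\delta)(0)
\]
for some $\delta=O(\eps)$, possibly zero. Since $D\exp(-f_\delta)=\mathrm{Id}+O(\eps)$, formula \eqref{eq:Phi} gives $z(b)=\eps^rw+O(\eps^{r+1})$. By Lemma~\ref{lem:defect},
\[
 x^\xi(b)=\eps^r\sum_i\xi_id_i+O\bigl((\eta+\eps)\eps^r\bigr),
\]
with a constant independent of $\eta$. For small $L$ we have $\eps\le\eta$, which gives the second estimate in \eqref{eq:construction}.

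\emph{The cost.} If $r=2$, all steps occur at atoms $\tau_j$ with $j\le N$, and they have size at most $C\eps\le CLm_j^\alpha$. If $r\ge3$, then \eqref{eq:eps} and \eqref{eq:capacity} give $|\delta_{\tau_j}|\le C_\eta Lm_j^\alpha$ for $j>K$. A reserved step has size at most $C(C_\eta LT(0))^{3/2}$, which is below $Lm_K^\alpha$ for small $L$. Conclude by \eqref{eq:cost}.
\end{proof}

\begin{corollary}[A full level gives a ball]\label{cor:ball}
If level $r$ is full, the generators and $\eta$ can be fixed, independently of the clock, so that the endpoints in Proposition~\ref{prop:construction} cover the ball of radius $c\eps^r$ about $0$.
\end{corollary}

\begin{proof}
Write each vector $\pm e_i$ as a nonnegative combination of generators. Using the positive and negative parts of the coordinates of $y$, we obtain $\kappa>0$ and a continuous map $\xi:\{|y|\le\kappa\}\to[0,1]^P$ with $\sum_i\xi_i(y)d_i=y$. Fix $\eta$ with $C_0\eta\le\kappa/2$. For $|y_0|\le\kappa/2$, the map
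\[
 y\longmapsto y_0+y-\eps^{-r}x^{\xi(y)}(b)
\]
sends $\{|y|\le\kappa\}$ continuously into itself. At a fixed point, which exists by Brouwer's theorem, $x^{\xi(y)}(b)=\eps^ry_0$.
\end{proof}

\subsection{The small-cost cone}

\begin{theorem}[Exact small-cost reachability]\label{thm:main}
Let $\alpha>1$, let $g$ have infinitely many atoms, and put $r=r(g,\alpha)$.
\begin{enumerate}
\item One always has $\cC_r\subseteq\cB$. If level $r$ is full, the system is small-cost controllable.
\item If level $r$ is obstructed, then $\cB=\cC_r\ne\R^n$. Moreover, there are $L_0>0$ and a smooth $\varphi$, with $\varphi(0)=0$ and $\nabla\varphi(0)\ne0$, such that $\Lambda\ge L_0$ on $\{\varphi<0\}$ near $0$.
\item The identity $\cB=\cC_r$ holds on an open dense set of $(r-1)$-jets of systems \eqref{eq:system}.
\item A system \eqref{eq:system} satisfies $\cC_r=\R^n$ if and only if every system whose $(r-1)$-jet at $0$ is sufficiently close to its own is small-cost controllable.
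\end{enumerate}
\end{theorem}

The clock thus truncates the Lie algebra at its depth, and the jump law adds a one-sided set of directions. When the level is obstructed, points on the wrong side of a hypersurface cost at least a fixed amount, however close they are to the initial state.

\begin{proof}
(i) By Lemma~\ref{lem:depth}, Proposition~\ref{prop:construction} applies for all small $L$. A positive multiple of any $d\in\cC_r$ has the form $\sum_i\xi_id_i$ with $\xi\in[0,1]^P$. In \eqref{eq:construction}, let $\eta\to0$, and let $L\to0$ so fast that $C_\eta L\to0$. Since $\eps\le\eta$, this shows that $d\in\cB$. The second assertion follows from Corollary~\ref{cor:ball}.

(ii) By Lemma~\ref{lem:depth}, $\rho_{r+1}(L)=0$ for small $L$. For each obstructing $\lambda$, Proposition~\ref{prop:obstruction} therefore gives $L_0>0$ with $\varphi\ge0$ on $\cR(L_0)$. If $d\in\cB$, it follows that $\varphi(t_id_i)\ge0$ for large $i$, and hence $\lambda\cdot d\ge0$. Lemma~\ref{lem:generic}(i) yields $\cB\subseteq\cC_r$.

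Assertion (iii) follows from (i), (ii) and Lemma~\ref{lem:generic}(iii). Assertion (iv) follows from (i), (ii) and Lemma~\ref{lem:generic}(ii).
\end{proof}

\begin{corollary}[Sharp Chow--Rashevskii theorem]\label{cor:chow}
Let $\alpha>1$ and $s\ge3$, and let $g$ be any clock. All systems \eqref{eq:system} with $\cD_s=\R^n$ are small-cost controllable if and only if
\[
 \sup_jj^{\,s-1}m_j^{\alpha(s-2)}=\infty.
\]
If the condition fails, there is a polynomial counterexample with $n=3$ and $k=2$.
\end{corollary}

\begin{proof}
If the condition holds, there are infinitely many atoms and $r(g,\alpha)\ge s$, so Theorem~\ref{thm:main}(i) applies. Otherwise $\rho_s(L)=0$ for small $L$. Apply Proposition~\ref{prop:obstruction} to system \eqref{eq:bench} below, for which $\cD_s=\R^3$ and level $s-1$ is obstructed.
\end{proof}

\begin{corollary}[Failure in high dimension]
Fix $\alpha>1$ and $k$. For all sufficiently large $n$, there is an open dense set of systems that are not small-cost controllable on any clock.
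\end{corollary}

\begin{proof}
Let $r$ be the largest integer smaller than $2+1/(\alpha-1)$. Since $\dim\cD_r\le k+\dots+k^r$, Lemma~\ref{lem:generic}(iii)--(iv) shows that level $r$ is generically obstructed for large $n$. By Lemma~\ref{lem:depth}, every clock has $\rho_{r+1}(L)=0$ for small $L$. Apply Proposition~\ref{prop:obstruction}.
\end{proof}

\begin{remark}[Ordinary reachability does not see the threshold]
Suppose that some level $r\ge3$ is full. In the proof of Proposition~\ref{prop:construction}, take any sufficiently large $N$, keep the formula for $\eps$, and give mass $h$ to the atoms $\tau_j$ with $K<j\le N$. Then \eqref{eq:nu} holds, and the endpoint estimate and Corollary~\ref{cor:ball} are unaffected. Thus $\Lambda$ is bounded near $0$ on every clock with enough atoms, whatever their weights. The threshold concerns whether $\Lambda$ tends to zero.
\end{remark}

\section{Sharp cost and ordinary control norms}\label{sec:cost}

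\subsection{The radius of the reachable ball}

Let $R(L)$ be the supremum of the radii of balls about $0$ contained in $\cR(L)$, and put $R(L)=0$ if there is no such ball.

\begin{theorem}[Two-sided radius estimate]\label{thm:radius}
Let $\alpha>1$, and let $g$ have infinitely many atoms.
\begin{enumerate}
\item Suppose that $s\ge3$, that level $s$ is full and that level $s-1$ is obstructed. There are $c,C>0$, depending only on the system, such that
\begin{equation}\label{eq:radius}
 c\,\rho_s(cL)\le R(L)\le C\rho_s(CL)
\end{equation}
for all $L$ below a threshold that may depend on $g$ and $\alpha$. If in addition $\cD_s=\R^n$, then \eqref{eq:radius} holds whenever $LT(0)\le c$, also for clocks with finitely many atoms.
\item If level $2$ is full and $k<n$, then $R(L)\asymp L^2$ as $L\downarrow0$, with constants that may depend on $g$ and $\alpha$.
\item If $2\le k<n$, the hypotheses of \textup{(i)} or \textup{(ii)} hold on an open dense set of $(n-1)$-jets.
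\end{enumerate}
\end{theorem}

\begin{proof}
(i) The lower bound is Corollary~\ref{cor:ball} together with $\eps^s\ge\rho_s(L)$, after rescaling $L$. It is trivial when $\rho_s$ vanishes. The upper bound follows from Proposition~\ref{prop:obstruction}, because $\varphi(-t\lambda)\le-t|\lambda|^2/2$ for small $t>0$. If $\cD_s=\R^n$, we can use brackets alone as generators, so $K=0$. The construction then needs only $N_s(L)<\infty$ and smallness of the right-hand side of \eqref{eq:eps}.

(ii) In Corollary~\ref{cor:ball}, $\eps$ is now a fixed multiple of $L$. Conversely, for a unit vector $\lambda\perp\Ran F(0)$, equation \eqref{eq:path} gives $|\lambda\cdot x(b)|\le C\ell^2\le CL^2T(0)^2$.

(iii) The fields $f_2=\partial_2+\sum_{j=1}^{n-k}x_1^j\partial_{k+j}$ and $f_i=\partial_i$, $i\ne2$, satisfy $\cD_n=\R^n$. This rank condition therefore holds on an open dense set. By Lemma~\ref{lem:generic}(iii), we may also assume that each of the levels $2,\dots,n$ is full or obstructed. Take the first full level.
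\end{proof}

For example, assume the hypotheses of (i), and let $m_j\asymp j^{-1/\beta}$ with $\alpha<\beta(s-1)/(s-2)$. Then $T(N)\asymp N^{1-\alpha/\beta}$, and \eqref{eq:radius} becomes
\begin{equation}\label{eq:power}
 \sup_{|y|\le\rho}\Lambda(y)\asymp\rho^{\,\vartheta}\quad(\rho\downarrow0),\qquad
 \vartheta=\frac1s\Bigl(1-(s-2)\frac{\alpha-\beta}{\beta}\Bigr).
\end{equation}
The exponent approaches the classical value $1/s$ as $\alpha/\beta\to1$, and it tends to zero at the threshold.

\subsection{Small controls in \texorpdfstring{$L^p$}{Lp}}

A threshold also exists for the usual control norms. The case $p=\infty$ below corresponds to the critical exponent $\alpha=1$, by \cite[Proposition~3.1]{Fernandez}.

\begin{theorem}[Ordinary control costs]\label{thm:Lp}
Let $g$ have infinitely many atoms, let $1<p\le\infty$, and let $p'$ be the conjugate exponent. For system \eqref{eq:system}, replace the cost by $\|u\|_{L^p(\mug)}$ and the tail by
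\[
 T(N):=M_N^{1/p'},\qquad M_N:=\mugc([a,b))+\sum_{j>N}m_j.
\]
Then Theorem~\ref{thm:radius} holds for such clocks. Theorem~\ref{thm:main} holds with $r$ equal to the supremum of $2$ and of the integers $s\ge3$ for which $N^{1/(s-2)}T(N)$ is unbounded, provided this supremum is finite. For $s\ge3$, all systems with $\cD_s=\R^n$ are small-cost controllable if and only if
\begin{equation}\label{eq:Lp}
 \mugc\ne0\qquad\text{or}\qquad\sup_jj^{\,1+p'/(s-2)}m_j=\infty.
\end{equation}
\end{theorem}

\begin{proof}
The cost enters Proposition~\ref{prop:obstruction} only through \eqref{eq:interp}, which now follows from H\"older's inequality.

In Proposition~\ref{prop:construction} with $r\ge3$, keep the definitions of $N$, $\eps$ and $h$, and put $W=\Gamma\eps/M_N$. Replace \eqref{eq:capacity} by $\omega=W$ off the atoms and $\omega(\tau_j)=\min\{h/m_j,W\}$ for $j>K$. If $Wm_N\ge h$, the total mass of $\nu$ is at least $(N-K)h$. Otherwise it is at least $WM_N$. Thus \eqref{eq:nu} holds. On the intervals $I_i$, the control has $L^p$ norm at most
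\[
 W^{1/p'}(J\eps)^{1/p}\le C\eps/T(N)\le C_\eta L.
\]
The reserved steps contribute at most a clock-dependent multiple of $L^{3/2}$. For $r=2$, all steps lie on a fixed finite set of atoms, and we take $\eps$ to be a small clock-dependent multiple of $L$.

Both propositions therefore hold, and the deductions from them are unchanged. Finally, by \eqref{eq:weak}, condition \eqref{eq:Lp} is equivalent to the unboundedness of $N^{1/(s-2)}T(N)$.
\end{proof}

As an illustration, take the clock of the middle-thirds Cantor time scale. It is purely atomic, and its weights are the gap lengths $m_j\asymp j^{-\log3/\log2}$. The small-cost Chow--Rashevskii theorem holds on it exactly up to step $5$ for $L^2$ controls, and exactly up to step $3$ for $L^\infty$ controls.

\section{Drift and the compatibility condition}\label{sec:drift}

We return to the super-$g$-H\"older cost and consider
\begin{equation}\label{eq:drift}
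 x'_g=f_0(x)+G(x)u,\qquad x(a)=0,\qquad f_0(0)=0.
\end{equation}
The data are smooth on a closed ball about $0$, and $G(x)$ is an injective $n\times k$ matrix with $k<n$. Put $A=Df_0(0)$ and $B=G(0)$. The compatibility space of \cite{Fernandez} and its nonlinear counterpart, the equilibrium set, are
\[
 S:=A^{-1}(\Ran B),\qquad E:=\{x:f_0(x)\in\Ran G(x)\}.
\]
Call two atoms $\tau<\tau'$ \emph{adjacent} if $\mug((\tau,\tau'))=0$. A strictly increasing clock has no adjacent atoms, and neither does the Cantor clock.

\begin{lemma}[Compatibility at all times]\label{lem:E}
Suppose that no two atoms are adjacent. A trajectory of \eqref{eq:drift} with finite cost and $x(b)\in E$ lies in $E$ at all times, together with its right limits.
\end{lemma}

\begin{proof}
Let $L$ be the cost and let $w(x)=\operatorname{dist}(f_0(x),\Ran G(x))$. By Theorem~\ref{thm:IDK},
\[
 w(x(t))\le|x'_g(t)|\le L\,\mug(\{t\})^{\alpha-1}\qquad\mug\text{-almost everywhere}.
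\]
Suppose that $w(x(t_0))>0$. By the H\"older bound, $w\circ x$ has a positive lower bound on an interval of the form $\{t:|g(t)-g(t_0)|<\sigma\}$. On that interval, $\mug$ is therefore carried by finitely many atoms. Hence $g(t_0)$ is isolated in the range of $g$.

The function $x$ is constant on the level set $\{g=g(t_0)\}$, so this set contains neither $a$ nor $b$. By left-continuity and isolation, it is an interval $(\tau,\tau']$ whose endpoints are both atoms. They are adjacent, a contradiction. The claim about right limits follows because $E$ is closed.
\end{proof}

Let $Q(x)$ be the orthogonal projection onto $(\Ran G(x))^\perp$, and let $Q=Q(0)$. Near $0$, the set $E$ is the zero set of $\chi(x)=Q\,Q(x)f_0(x)$, and $D\chi(0)=QA$. The map $QAB:\R^k\to(\Ran B)^\perp$ is injective exactly when $S\cap\Ran B=\{0\}$. It is surjective exactly when $\operatorname{rank}[B,AB]=n$. For generic $(A,B)$, one of these conditions holds.

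Assume for the moment that $\operatorname{rank}[B,AB]=n$ and $2k>n$. Then $E$ is a $k$-dimensional manifold near $0$, with tangent space $S$, and $S+\Ran B=\R^n$. Choose a complement $Z$ of $S\cap\Ran B$ in $\Ran B$. In the coordinates $(y,\zeta)\in S\oplus Z=\R^n$, the manifold $E$ is a graph $\zeta=\psi(y)$ with $\psi(0)=0$ and $D\psi(0)=0$. By transversality, the spaces $T_xE\cap\Ran G(x)$ form a smooth bundle of rank $2k-n$ over $E$. Write its fibers as
\[
 \{(X(y)\delta,\ D\psi(y)X(y)\delta):\delta\in\R^{2k-n}\},
\]
with $X$ smooth and injective. We call $y'_g=X(y)u$ the \emph{reduced system} on $S$.

\begin{theorem}[Transfers between equilibria]\label{thm:drift}
Let $\alpha>1$, let $g$ have infinitely many atoms, and consider the cost $\Lambda$ of \eqref{eq:drift} on $E$ near $0$.
\begin{enumerate}
\item If no two atoms are adjacent and $S\cap\Ran B=\{0\}$, then $\Lambda$ has a positive lower bound on $E\setminus\{0\}$.
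\item If no two atoms are adjacent, $\operatorname{rank}[B,AB]=n$ and $2k>n$, then Theorem~\ref{thm:main}\textup{(i)--(ii)} and Theorem~\ref{thm:radius}\textup{(i)--(ii)} hold on $E$, in the coordinate $y$, with the cones and levels of the reduced system.
\item If two atoms are adjacent and $\operatorname{rank}[B,AB]=n$, then $\Lambda(x)\asymp|x|$ on $E$, with constants that may depend on $g$ and $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
In cases (i) and (ii), Lemma~\ref{lem:E} shows that every jump joins two points $x,x^+\in E$, with $x^+-x\in\Ran G(x)$. For small cost, both points are close to $0$.

(i) Write $x^+=x+G(x)\delta$. Then
\[
 0=\chi(x^+)-\chi(x)=QAB\delta+O\bigl((|x|+|\delta|)|\delta|\bigr).
\]
Since $QAB$ is injective, $\delta=0$. By Theorem~\ref{thm:IDK}, a trajectory of small cost ending in $E$ is constant.

(ii) For $x=(y,\psi(y))$, the space $G(x)(B^{-1}Z)$ complements $T_xE\cap\Ran G(x)$ in $\Ran G(x)$. It equals $Z$ at the origin, so it is a graph $\{(M(y)\zeta,\zeta):\zeta\in Z\}$ with $M$ smooth and $M(0)=0$. The possible small jumps are therefore described by
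\[
 y^+=y+X(y)\delta+M(y)\zeta,\qquad\psi(y^+)-\psi(y)-D\psi(y)X(y)\delta-\zeta=0.
\]
Substitute the first equation into the second. At the origin, the $\zeta$-derivative of the result is $-\mathrm{Id}$. At each point $(y,\delta,\zeta)=(y,0,0)$, both its value and its $\delta$-derivative vanish. The implicit function theorem gives a unique small solution $\zeta=\zeta(y,\delta)$, which is smooth and $O(|\delta|^2)$. Hence $y$ solves \eqref{eq:path}, with a control supported on the atoms and with
\[
 F=X,\qquad H(y,\delta)=M(y)\zeta(y,\delta).
\]
This $H$ satisfies the assumptions of Section~\ref{sec:flow}.

Conversely, let $y$ be such a solution of small cost, and put $x=(y,\psi(y))$. The seminorms of $x$ and $y$ are comparable, so $x$ is the sum of its jumps by Theorem~\ref{thm:IDK}. These jumps lie in $\Ran G(x)$, and so does $f_0(x)$. Thus $x$ solves \eqref{eq:drift} with a bounded Borel control. The two small-cost problems agree up to constant factors in the cost, and the results proved for \eqref{eq:path} apply.

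(iii) Let $\tau<\tau'$ be adjacent. Remain at $0$ until $\tau$, and use controls $u,u'$ at the two atoms. The differential of $(u,u')\mapsto x(\tau'+)$ at zero is
\[
 (u,u')\longmapsto m_\tau(\mathrm{Id}+m_{\tau'}A)Bu+m_{\tau'}Bu',
\]
which is onto. Every nearby point $x$ is thus reached with two jumps of size at most a constant times $|x|$. If $x\in E$, the state can then be held there. The reverse bound is $|x|\le T(0)\Lambda(x)$.
\end{proof}

For a linear system in case (ii), one can take $X$ constant, and $\cC_r=S\cap\Ran B$ for every $r$. The dependence on $\alpha$ and on the weights then disappears, as it does in \cite{Fernandez}. On the other hand, every driftless system $X$ with independent fields and fewer inputs than states occurs as a reduced system. Take $y'_g=X(y)u+W\zeta$ and $\zeta'_g=v$, where the columns of $W$ form a basis of a complement of $\Ran X(0)$.

\section{Two three-dimensional benchmarks}\label{sec:bench}

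\subsection{A system that attains the threshold}

For $s\ge3$, let
\begin{equation}\label{eq:bench}
 f_1=\partial_1-x_1\partial_3,\qquad f_2=\partial_2+(x_1^{s-1}-x_2)\partial_3.
\end{equation}
Since $[f_1,f_2]=(s-1)x_1^{s-2}\partial_3$, we have $\cD_r=\operatorname{span}\{e_1,e_2\}$ for $r<s$, and $\cD_s=\R^3$. Also $q(v)=\frac12|v|^2e_3$. Every level below $s$ is therefore obstructed by $e_3$. The competition between bracket and defect is explicit here: the function $\varphi=x_3+\frac12(x_1^2+x_2^2)$ changes at an event by exactly
\[
 x_1^{s-1}\delta_2+\tfrac12|\delta|^2.
\]

Take $s=3$, and let $g$ be the left-continuous version of a $\beta$-stable subordinator. Almost surely, its ranked jumps satisfy $m_j\asymp j^{-1/\beta}$. If $1<\alpha<2\beta$, then \eqref{eq:power} gives
\[
 \sup_{|y|\le\rho}\Lambda(y)\asymp\rho^{(2-\alpha/\beta)/3}.
\]
If $\alpha>1$ and $\alpha\ge2\beta$, the cost is bounded near $0$ but does not tend to zero, and $\cB=\{d_3\ge0\}$.

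\subsection{An exceptional system for which the order matters}

Formula \eqref{eq:main} cannot hold for all systems. In fact no criterion that uses only the weights of the clock can cover them all.

\begin{proposition}[Dependence on chronological order]\label{prop:order}
Let $f_1=\partial_1+x_2^2\partial_3$ and $f_2=\partial_2-x_2\partial_3$. Let $\alpha>1$ and $m_j=2^{-j}$. If $\tau_1<\tau_2<\cdots$, the system is not small-cost controllable. If the atoms are dense in $[a,b]$, it is small-cost controllable.
\end{proposition}

Here the depth is $2$ and $q(v)=\frac12v_2^2e_3$. Level $2$ is neither full nor obstructed.

\begin{proof}
The function $\varphi=x_3+\frac12x_2^2$ changes at an event by $x_2^2\delta_1+\frac12\delta_2^2$. Let $V_2$ be the sum of $\delta_2^2$ over all events.

In the first ordering, $x_2(\tau_j)^2\le jV_2$. A trajectory of cost at most $L$ has $|\delta_1|\le L2^{-j}$ at $\tau_j$. Hence $\varphi(x(b))\ge(\frac12-2L)V_2\ge0$ when $L\le\frac14$.

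Suppose now that the atoms are dense, and fix $L>0$. Choose atoms $a<\tau<\tau'<\tau''$, a small $\kappa>0$ with $2\kappa\le L\min\{m_\tau,m_{\tau'}\}^\alpha$, and an integer $N>2/\kappa$. Make $N$ steps $\delta=(0,h/N)$ at fixed atoms before $\tau$, and the step $(\pm\kappa,0)$ at $\tau$. Then make $N$ steps $(0,-h/N)$ at fixed atoms between $\tau$ and $\tau'$, and the step $(\mp\kappa,0)$ at $\tau'$. The state reached is
\[
 \bigl(0,\,0,\,h^2(\pm\kappa+1/N)\bigr),
\]
and the cost is at most $L$ for small $h$. These states fill an interval about $0$ on the third axis. A last step at $\tau''$ adds any sufficiently small vector $(\delta_1,\delta_2,0)$.
\end{proof}

\section{Discussion and conclusions}\label{sec:discussion}

For generic driftless systems on clocks with infinitely many atoms, the small-cost geometry depends on the clock through one integer. Brackets no longer than the depth are available, the jump law supplies the cone generated by $q$, and there are no other directions. The tail $T$ refines this description to the radius of the reachable ball. For systems with drift in case (ii) of Theorem~\ref{thm:drift}, both effects of vanishing events are present. They confine the state to the equilibrium set, as the linear theory suggests, and their decay determines which directions within that set can be used.

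Three questions remain open. We have not classified individual systems whose relevant level is neither full nor obstructed, and Proposition~\ref{prop:order} shows that such a classification must involve the order of the events. With drift, we have not treated adjacent atoms when $\operatorname{rank}[B,AB]<n$, nor linearizations for which $QAB$ fails to have maximal rank. Finally, \eqref{eq:radius} gives the order of the radius but not an asymptotic constant.

\begin{thebibliography}{99}

\bibitem{BJ} M. Barbero-Li\~n\'an and B. Jakubczyk, Second order conditions for optimality and local controllability of discrete-time systems, arXiv:1211.5784.

\bibitem{BM} K. Beauchard and F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input differential systems, arXiv:1705.07991.

\bibitem{Bellaiche} A. Bella\"iche, The tangent space in sub-Riemannian geometry, in \emph{Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser, 1996, 1--78.

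\bibitem{BR} A. Bressan and F. Rampazzo, On differential systems with vector-valued impulsive controls, \emph{Boll. Un. Mat. Ital. B} (7) 2 (1988), 641--656.

\bibitem{Chow} W.-L. Chow, \"Uber Systeme von linearen partiellen Differentialgleichungen erster Ordnung, \emph{Math. Ann.} 117 (1939), 98--105.

\bibitem{Fernandez} F. J. Fern\'andez, Vanishing events and regularity-conditioned reachability in linear Stieltjes systems, arXiv preprint, October 2026.

\bibitem{FP} M. Frigon and R. L\'opez Pouso, Theory and applications of first-order systems of Stieltjes differential equations, \emph{Adv. Nonlinear Anal.} 6 (2017), 13--36.

\bibitem{IDK} S. \.Ilter, H. Duru and S. Koca, Super-$g$-H\"older regularity in Stieltjes dynamics: atomic structure, exact extremal values, and recovery of the Stieltjes clock, arXiv:2609.21050.

\bibitem{JS} B. Jakubczyk and E. D. Sontag, Controllability of nonlinear discrete-time systems: a Lie-algebraic approach, \emph{SIAM J. Control Optim.} 28 (1990), 1--33.

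\bibitem{Jean} F. Jean, Control of nonholonomic systems and sub-Riemannian geometry, arXiv:1209.4387.

\bibitem{Marcus} S. I. Marcus, Modeling and approximation of stochastic differential equations driven by semimartingales, \emph{Stochastics} 4 (1981), 223--245.

\bibitem{SWF} Y. Si, J. Wang and M. Fe\v{c}kan, Controllability of linear and nonlinear systems governed by Stieltjes differential equations, \emph{Appl. Math. Comput.} 376 (2020), 125139.

\bibitem{Sussmann} H. J. Sussmann, A general theorem on local controllability, \emph{SIAM J. Control Optim.} 25 (1987), 158--194.

\end{thebibliography}

\end{document}
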